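\documentclass[12pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amsthm,bm}
\usepackage{hyperref}
\hypersetup{colorlinks=true,allcolors=blue}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem*{claim}{Claim}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}
\title{An elementary proof of the recovery theorem for polynomial chaos expansions with generative models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wentz and Doostan gave a recovery theorem for Legendre polynomial chaos coefficients that lie near the range of a Lipschitz generative model, up to a sparse deviation. Their proof passes through the restricted isometry property of bounded orthonormal systems, the Krahmer--Ward theorem, and a chaining argument. We give a short proof that uses none of these. We clip each expansion at a fixed height. Hoeffding's inequality on a coarse net shows that clipping removes little of its norm, and Bernstein's inequality on a fine net shows that the samples preserve the norm of what remains. The original theorem follows with its stated sample size, error bound, and probability. The argument also gives explicit constants and removes the original upper bound on the complexity of the model.
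\end{abstract}

\begin{keyword}
polynomial chaos expansion; compressed sensing; generative model; set-restricted eigenvalue condition; truncation
\end{keyword}
\end{frontmatter}

\section{Introduction}

A polynomial chaos (PC) expansion represents a quantity that depends on random inputs as a combination of $P$ orthonormal polynomials in those inputs \cite{Xiu2002}. In uncertainty quantification, each sample of the quantity may require the solution of a PDE, so the number of samples $N$ is often much smaller than $P$. The coefficients can then be identified only if they have some structure. The usual choice is sparsity \cite{Doostan2011}.

Another choice is to ask that the coefficient vector be close to the range of a generative model, i.e., a Lipschitz map $G$ from a subset of $\mathbb{R}^k$ to $\mathbb{R}^P$ with $k\ll P$. Bora et al.\ \cite{Bora2017} proved recovery under this assumption for Gaussian measurements, and Dhar et al.\ \cite{Dhar2018} allowed a sparse vector to be added to the output of $G$. Wentz and Doostan \cite{Wentz2023} brought these models to PC expansions. Their main theorem, restated below as Theorem~\ref{thm:WD}, guarantees recovery for the Legendre measurement matrix with random column signs.

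The proof in \cite{Wentz2023} has several layers. It starts from the restricted isometry property (RIP) of bounded orthonormal systems \cite{Rauhut2010}, a substantial result of empirical process theory. The theorem of Krahmer and Ward \cite{Krahmer2011} converts the RIP into a tail bound for a single vector. Chaining, as in \cite{Bora2017}, extends this bound to the range of $G$, and a subspace embedding lemma \cite{Sarlos2006} handles the sparse deviation. We know of no other proof of the theorem, and the general results nearest to it use similar machinery. Oymak et al.\ \cite{Oymak2015} embed arbitrary sets by combining the RIP at many scales, the Krahmer--Ward theorem, and generic chaining. Adcock et al.\ \cite{Adcock2023} treat Lipschitz models through the inequalities of Dudley and Talagrand, with a sample size that depends on a coherence parameter of the model.

\subsection{Our contribution}

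We prove the theorem of \cite{Wentz2023} from the scalar inequalities of Markov, Hoeffding, and Bernstein and the volume bound for nets. Two observations make this possible.

First, the hypotheses of the theorem force the sample size to be at least quadratic in the complexity of the model. The sample size is written as a polylogarithmic factor $s_0$ times the complexity, but $s_0$ is itself assumed to exceed the complexity. In this range the RIP is not needed.

Second, the random signs and the random samples can be handled on different nets. The signs are used only to show that an expansion loses little $L^2$ norm when it is clipped. This loss is a $1$-Lipschitz function of the coefficients, so a coarse net is enough. Once the signs are fixed, the clipped expansion is a bounded function evaluated at independent points. Bernstein's inequality then applies on a net so fine that the trivial bound on the matrix norm controls the remainder. This replaces chaining.

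The individual devices are known. Flattening a vector with random signs before sampling is due to Ailon and Chazelle \cite{Ailon2009}. Bounding an empirical norm from below through a bounded minorant is standard in the small-ball method \cite{Koltchinskii2015,Mendelson2017}. Sun and Xu \cite{Sun2026} use a similar splitting at a threshold for products of randomized Hadamard transforms, followed by symmetrization and contraction. A sample size obtained by multiplying the costs of two covers is sketched, for different covers, in footnote~3 of \cite{Oymak2015}. Our nets and the final passage from a lower bound to recovery are adapted from \cite{Bora2017,Dhar2018,Wentz2023}. What we add is the arrangement described above and the fact that it yields the full theorem.

Section~\ref{sec:methods} describes the measurements and the model. Section~\ref{sec:previous} states the theorem of \cite{Wentz2023} and the textbook facts that we use. In Section~\ref{sec:results} we state a stronger, explicit theorem and the three lemmas behind it. Section~\ref{sec:proofs} proves these results and deduces the original theorem, using a short check on its constants given in \ref{sec:app}. Section~\ref{sec:discussion} discusses the scope of the argument.

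\section{Methods}\label{sec:methods}

\subsection{Polynomial chaos expansion}

Fix integers $d,p\ge1$ and let $\rho$ be the uniform probability measure on $[-1,1]^d$. Let $\psi_1,\dots,\psi_P$ be the tensor product Legendre polynomials of total degree at most $p$, orthonormal in $L^2(\rho)$, so that $P=\binom{p+d}{d}\ge2$. The polynomial with degrees $(n_1,\dots,n_d)$ has squared supremum norm $\prod_i(2n_i+1)$. We have $2n+1\le\min\{3^n,(n+1)^2\}$. Also $\prod_i(n_i+1)\le P$, since this product counts the multi-indices dominated by $(n_1,\dots,n_d)$. Hence
\begin{equation}\label{eq:K}
    K:=\max_j\|\psi_j\|_\infty\le\min\{3^{p/2},P\}.
\end{equation}

Draw $\bm{y}^{(1)},\dots,\bm{y}^{(N)}$ independently from $\rho$, and let $\bm{\xi}$ be uniform on $\{-1,1\}^P$ and independent of these points. The measurement matrix is
\begin{equation}
    \Phi=\frac{1}{\sqrt N}\Psi D_{\bm{\xi}},\qquad
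    \Psi_{ij}=\psi_j(\bm{y}^{(i)}),\qquad D_{\bm{\xi}}=\operatorname{diag}(\bm{\xi}).
\end{equation}

\subsection{Generative model and optimization problem}

Let $\Omega$ be a nonempty subset of a Euclidean ball of radius $r$ in $\mathbb{R}^k$, let $G:\Omega\to\mathbb{R}^P$ be $L$-Lipschitz, and let $\ell\ge0$ be an integer. The model set is
\begin{equation}
    S=\{G(\bm{z})+\bm{\nu}\mid \bm{z}\in\Omega,\ \|\bm{\nu}\|_0\le\ell\}.
\end{equation}
We observe $\bm{u}=\Phi\bm{c}^*+\bm{\eta}$, where $\bm{c}^*\in\mathbb{R}^P$ is unknown and $\bm{\eta}\in\mathbb{R}^N$ is noise. The estimate is any $\hat{\bm{c}}\in S$ that solves the least squares problem to within $\epsilon\ge0$, i.e.,
\begin{equation}\label{eq:opt}
    \|\bm{u}-\Phi\hat{\bm{c}}\|_2\le\inf_{\bm{c}\in S}\|\bm{u}-\Phi\bm{c}\|_2+\epsilon.
\end{equation}
The set $S$ and the vector $\bm{c}^*$ are fixed before $\Phi$ is drawn, whereas $\bm{\eta}$, $\epsilon$, and $\hat{\bm{c}}$ may depend on $\Phi$.

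\subsection{Notational notes}

Logarithms are natural, and $\dist(\bm{x},E)=\inf_{\bm{x}'\in E}\|\bm{x}-\bm{x}'\|_2$. For a function $h$ on $[-1,1]^d$ we write $\|h\|_\rho^2=\int h^2\,d\rho$ and $\|h\|_N^2=\frac1N\sum_i h(\bm{y}^{(i)})^2$. To $\bm{x}\in\mathbb{R}^P$ we associate the expansion $f_{\bm{x}}=\sum_j\xi_jx_j\psi_j$. By orthonormality, the Cauchy--Schwarz inequality, and (\ref{eq:K}), every realization satisfies
\begin{equation}\label{eq:norms}
    \|f_{\bm{x}}\|_\rho=\|\bm{x}\|_2,\qquad
    \|f_{\bm{x}}\|_N=\|\Phi\bm{x}\|_2\le P^{3/2}\|\bm{x}\|_2.
\end{equation}

\section{Previous Theoretical Results}\label{sec:previous}

\subsection{The recovery theorem of Wentz and Doostan}

The statement involves the absolute constants $C,\gamma>0$ of the following RIP estimate (Corollary~1 from \cite{Wentz2023}): if $N\ge C3^p\beta^{-2}s\log^2(s)\log^2(P)$, then
\begin{equation}\label{eq:RIP}
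    \mathbb{P}\left(\left|\tfrac1N\|\Psi\bm{x}\|_2^2-\|\bm{x}\|_2^2\right|\le\beta\|\bm{x}\|_2^2
    \text{ whenever }\|\bm{x}\|_0\le s\right)\ge1-e^{-\gamma\log^2(s)\log^2(P)}.
\end{equation}
We quote (\ref{eq:RIP}) only because it defines $C$ and $\gamma$. Set $c_0=1/40$, $c_1=16C$, $c_2=0.9$, and $c_3=c_2/c_1$, and let $s_0$ be the largest solution of
\begin{equation}\label{eq:s0}
    c_0s_0=\gamma\log^2(s_0)\log^2(P).
\end{equation}

\begin{theorem}[Theorem 2 from \cite{Wentz2023}]\label{thm:WD}
Let $\ell\ge1$, $0<\alpha<1/4$, and $0<\delta<4Lr/10$. Define $J=\lceil2\log(P3^p)/\log2\rceil$ and
\begin{align*}
    g&=\frac{3}{\alpha^2}\left(k\log\frac{4Lr}{\delta}
       +\frac{2\ell+1}{2}\log\frac{eP(2\ell+1)}{2\ell\alpha}\right),\\
    \epsilon_{max}^2&=\max\left\{\frac{\log5+4Jk}{g}+1,\ 9\right\},\\
    \tilde N&=\min\left\{N,\ c_1\epsilon_{max}^{-2}3^ps_0\log^2(s_0)\log^2(P)\right\},
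    \qquad \tau=\frac{\alpha^2\gamma c_3\tilde N}{3^{p+1}s_0}.
\end{align*}
Suppose that
\begin{equation}\label{eq:WD-hyp}
    s_0>\frac{\log5+4Jk+g}{c_0c_1c_3}
    \qquad\text{and}\qquad
    N\ge\frac{3^ps_0}{\gamma c_3}\,g.
\end{equation}
Then, with probability at least $1-14e^{-\tau}$, every $\hat{\bm{c}}\in S$ satisfying (\ref{eq:opt}) obeys
\begin{equation}\label{eq:WD-error}
    \|\hat{\bm{c}}-\bm{c}^*\|_2\le
    \left(\frac{4}{1-4\alpha}+1\right)\dist(\bm{c}^*,S)
    +\frac{2\|\bm{\eta}\|_2+\epsilon+16\delta}{1-4\alpha}.
\end{equation}
\end{theorem}

\begin{remark}
The statement in \cite{Wentz2023} denotes the matrix by $A$, and the proof there identifies it as $\Phi$. The condition $\ell\ge1$ is implicit in the formula for $g$. We have written infima for minima because $S$ need not be closed.
\end{remark}

\subsection{Scalar inequalities and nets}

Apart from Markov's inequality, we use three standard facts; see Chapter~7 and Appendix~C of \cite{Foucart2013}.

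\emph{Hoeffding's inequality.} If $\bm{h}\in\mathbb{R}^P$ is fixed, $\|\bm{h}\|_2\le K$, and $a>0$, then
\begin{equation}\label{eq:hoeffding}
    \mathbb{P}\Big(\Big|\sum_j\xi_jh_j\Big|\ge a\Big)\le2e^{-a^2/(2K^2)}.
\end{equation}

\emph{Bernstein's inequality.} If $X_1,\dots,X_N$ are independent and identically distributed, take values in $[0,B]$, and have variance at most $V$, then for $a>0$
\begin{equation}\label{eq:bernstein}
    \mathbb{P}\Big(\Big|\frac1N\sum_iX_i-\mathbb{E}X_1\Big|\ge a\Big)
    \le2\exp\left(-\frac{Na^2}{2V+2Ba/3}\right).
\end{equation}

\emph{The volume bound.} Let $E$ be a subset of a ball of radius $R$ in an $n$-dimensional Euclidean space, and let $a>0$. Then $E$ has an $a$-net with at most $(1+2R/a)^n$ points. Here an $a$-net is a subset of $E$ that is within distance $a$ of every point of $E$.

\section{Main Theoretical Results}\label{sec:results}

We will obtain Theorem~\ref{thm:WD} as a special case of the following result. It has one free parameter $t$, which bounds the complexity of the model and sets the probability of failure.

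\begin{theorem}\label{thm:main}
Let $0<\alpha<1/4$ and $0<\delta\le2Lr$, and suppose that
\begin{equation}\label{eq:hyp}
    t\ge k\log\frac{4Lr}{\delta}+(\ell+1)\log\frac{eP}{\alpha},
    \qquad
    N\ge\frac{48K^2}{\alpha^2}\,t\,(2t+k\log P).
\end{equation}
Then, with probability at least $1-6e^{-t}$, every $\hat{\bm{c}}\in S$ satisfying (\ref{eq:opt}) obeys
\begin{equation}\label{eq:error}
    \|\hat{\bm{c}}-\bm{c}^*\|_2\le
    \frac{2\dist(\bm{c}^*,S)+2\|\bm{\eta}\|_2+\epsilon+4\delta}{1-4\alpha}.
\end{equation}
\end{theorem}

The hypotheses of Theorem~\ref{thm:main} are in force in the next three lemmas. The first is the uniform lower bound on which recovery rests.

\begin{lemma}\label{lemma:lower}
With probability at least $1-3e^{-t}$,
\begin{equation}
    \|\Phi\bm{v}\|_2\ge(1-4\alpha)\|\bm{v}\|_2-2\delta\qquad\text{for all }\bm{v}\in S.
\end{equation}
\end{lemma}

To prove it, we clip at the height $M:=K\sqrt{8t}$. That is, we split $|f_{\bm{x}}|$ into a bounded part and an excess,
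\begin{equation}
    |f_{\bm{x}}|=b_{\bm{x}}+w_{\bm{x}},\qquad
    b_{\bm{x}}:=\min\{|f_{\bm{x}}|,M\},\qquad
    w_{\bm{x}}:=\max\{|f_{\bm{x}}|-M,0\}.
\end{equation}
Both parts are $1$-Lipschitz functions of the value of $f_{\bm{x}}$, so pointwise
\begin{equation}\label{eq:lip}
    |b_{\bm{x}}-b_{\bm{x}'}|\le|f_{\bm{x}-\bm{x}'}|,\qquad
    |w_{\bm{x}}-w_{\bm{x}'}|\le|f_{\bm{x}-\bm{x}'}|.
\end{equation}
For a single vector, the signs make the excess small and the samples preserve the norm of the bounded part.

\begin{lemma}\label{lemma:clip}
For each fixed $\bm{x}\in\mathbb{R}^P$ with $\|\bm{x}\|_2\le1$,
\begin{gather}
    \mathbb{P}(\|w_{\bm{x}}\|_\rho>\alpha)\le e^{-2t},\qquad
    \mathbb{P}(\|w_{\bm{x}}\|_N>\alpha)\le e^{-2t},\label{eq:excess}\\
    \mathbb{P}\left(\big|\|b_{\bm{x}}\|_N-\|b_{\bm{x}}\|_\rho\big|>\alpha\right)
    \le2e^{-4t}P^{-2k}.\label{eq:bounded}
\end{gather}
\end{lemma}

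The last lemma approximates the directions of the vectors in $S$. We will take $\lambda=1$ for the coarse net and $\lambda=P^{-2}$ for the fine net.

\begin{lemma}\label{lemma:net}
For $0<\lambda\le1$ there is a deterministic subset $Q_\lambda$ of the closed unit ball of $\mathbb{R}^P$ such that $|Q_\lambda|\le\lambda^{-(k+\ell+1)}e^t$ and
\begin{equation}\label{eq:net}
    \dist\left(\frac{\bm{v}}{\|\bm{v}\|_2},Q_\lambda\right)
    \le\lambda\left(\alpha+\frac{\delta}{\|\bm{v}\|_2}\right)
    \qquad\text{for all nonzero }\bm{v}\in S.
\end{equation}
\end{lemma}

\section{Proofs}\label{sec:proofs}

We begin with the estimates for a single vector.

\begin{proof}[Proof of Lemma~\ref{lemma:clip}]
For fixed $\bm{y}$, the vector with entries $x_j\psi_j(\bm{y})$ has norm at most $K$. By (\ref{eq:hoeffding}) and the inequality $(M+a)^2\ge M^2+a^2$,
\begin{equation}
    \mathbb{E}\,w_{\bm{x}}(\bm{y})^2
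    =\int_0^\infty2a\,\mathbb{P}\big(|f_{\bm{x}}(\bm{y})|>M+a\big)\,da
    \le4K^2e^{-M^2/(2K^2)}=4K^2e^{-4t}.
\end{equation}
The right hand side is at most $\alpha^2e^{-2t}$, because $e^t\ge eP/\alpha\ge2K/\alpha$. Averaging over $\bm{y}$ gives $\mathbb{E}\|w_{\bm{x}}\|_N^2=\mathbb{E}\|w_{\bm{x}}\|_\rho^2\le\alpha^2e^{-2t}$, and (\ref{eq:excess}) follows from Markov's inequality.

Next, condition on $\bm{\xi}$ and set $m=\max\{\|b_{\bm{x}}\|_\rho,\alpha\}$. The variables $X_i=b_{\bm{x}}(\bm{y}^{(i)})^2$ are independent and identically distributed in $[0,M^2]$. They have mean $\|b_{\bm{x}}\|_\rho^2$ and hence variance at most $M^2m^2$. If $\|b_{\bm{x}}\|_N$ and $\|b_{\bm{x}}\|_\rho$ differ by more than $\alpha$, then their sum is at least $m$, so their squares differ by at least $\alpha m$. By (\ref{eq:bernstein}), this has conditional probability at most
\begin{equation}
    2\exp\left(-\frac{N\alpha^2m^2}{2M^2m^2+2M^2\alpha m/3}\right)
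    \le2\exp\left(-\frac{N\alpha^2}{3M^2}\right)
    \le2e^{-4t-2k\log P},
\end{equation}
where the last step uses $3M^2=24K^2t$ and (\ref{eq:hyp}). Averaging over $\bm{\xi}$ proves (\ref{eq:bounded}).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:net}]
By the volume bound and $\delta\le2Lr$, the set $\Omega$ has a $(\lambda\delta/L)$-net $Z$ with at most $(4Lr/(\lambda\delta))^k$ points. Consider the subspaces spanned by one vector of $G(Z)$ and $\ell$ coordinate vectors, with repetitions allowed. There are at most $|Z|P^\ell$ of them. The closed unit ball of each has a $\lambda\alpha$-net with at most $(1+2/(\lambda\alpha))^{\ell+1}\le(e/(\lambda\alpha))^{\ell+1}$ points. Let $Q_\lambda$ be the union of these nets. The bound on $|Q_\lambda|$ follows from the first condition in (\ref{eq:hyp}).

Since $G$ is $L$-Lipschitz, each nonzero $\bm{v}\in S$ is within $\lambda\delta$ of one of the subspaces. The unit vector $\bm{v}/\|\bm{v}\|_2$ is therefore within $\lambda\delta/\|\bm{v}\|_2$ of its orthogonal projection onto that subspace. The projection has norm at most one, so it is within $\lambda\alpha$ of $Q_\lambda$.
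\end{proof}

We now apply (\ref{eq:excess}) on the coarse net and (\ref{eq:bounded}) on the fine net.

\begin{proof}[Proof of Lemma~\ref{lemma:lower}]
Let $\lambda=P^{-2}$. We have $|Q_1|\le e^t$ and, since $P^{\ell+1}\le e^t$, also $|Q_\lambda|\le e^{3t}P^{2k}$. By Lemma~\ref{lemma:clip} and a union bound, with probability at least $1-3e^{-t}$,
\begin{equation}\label{eq:event}
    \|w_{\bm{x}'}\|_\rho\le\alpha\ \text{ for all }\bm{x}'\in Q_1,
    \qquad
    \|b_{\bm{x}''}\|_N\ge\|b_{\bm{x}''}\|_\rho-\alpha\ \text{ for all }\bm{x}''\in Q_\lambda.
\end{equation}
Suppose that (\ref{eq:event}) holds. The case $\bm{v}=\bm{0}$ is trivial, so take a nonzero $\bm{v}\in S$ and set $\bm{x}=\bm{v}/\|\bm{v}\|_2$ and $\theta=\alpha+\delta/\|\bm{v}\|_2$. By (\ref{eq:net}) there are $\bm{x}'\in Q_1$ and $\bm{x}''\in Q_\lambda$ with $\|\bm{x}-\bm{x}'\|_2\le\theta$ and $\|\bm{x}-\bm{x}''\|_2\le\lambda\theta$. Using (\ref{eq:norms}) and (\ref{eq:lip}) to compare $\bm{x}$ with $\bm{x}'$, we find
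\begin{equation}\label{eq:coarse}
    \|b_{\bm{x}}\|_\rho\ge1-\|w_{\bm{x}}\|_\rho
    \ge1-\|w_{\bm{x}'}\|_\rho-\theta\ge1-\alpha-\theta.
\end{equation}
Comparing $\bm{x}$ with $\bm{x}''$ in the same way gives
\begin{equation}\label{eq:fine}
\begin{aligned}
    \|\Phi\bm{x}\|_2\ge\|b_{\bm{x}}\|_N
    &\ge\|b_{\bm{x}''}\|_N-P^{3/2}\lambda\theta\\
    &\ge\|b_{\bm{x}''}\|_\rho-\alpha-P^{3/2}\lambda\theta\\
    &\ge\|b_{\bm{x}}\|_\rho-\alpha-(1+P^{3/2})\lambda\theta.
\end{aligned}
\end{equation}
Since $P\ge2$, we have $(1+P^{3/2})\lambda\le1/4+1/\sqrt2<1$. Thus (\ref{eq:coarse}) and (\ref{eq:fine}) give
\[
    \|\Phi\bm{x}\|_2\ge1-2\alpha-2\theta=1-4\alpha-\frac{2\delta}{\|\bm{v}\|_2},
\]
and it remains to multiply by $\|\bm{v}\|_2$.
\end{proof}

Recovery also requires an upper bound, but only in one fixed direction, and Lemma~\ref{lemma:clip} already provides it.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
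Fix $\bar{\bm{c}}\in S$ with $\|\bm{c}^*-\bar{\bm{c}}\|_2\le\dist(\bm{c}^*,S)+\delta$, and write $\bm{c}^*-\bar{\bm{c}}$ as a multiple of a unit vector $\bm{x}$. By Lemma~\ref{lemma:clip}, with probability at least $1-3e^{-t}$,
\begin{equation}
    \|\Phi\bm{x}\|_2\le\|b_{\bm{x}}\|_N+\|w_{\bm{x}}\|_N\le\|b_{\bm{x}}\|_\rho+2\alpha\le2.
\end{equation}
The set $S-\bm{c}^*$ is the model set of the $L$-Lipschitz map $G-\bm{c}^*$, so Lemma~\ref{lemma:lower} applies to it. Both conclusions hold with probability at least $1-6e^{-t}$, and then (\ref{eq:opt}) gives
\begin{align*}
    (1-4\alpha)\|\hat{\bm{c}}-\bm{c}^*\|_2-2\delta
    \le\|\Phi(\hat{\bm{c}}-\bm{c}^*)\|_2
    &\le\|\bm{u}-\Phi\hat{\bm{c}}\|_2+\|\bm{\eta}\|_2\\
    &\le\|\bm{u}-\Phi\bar{\bm{c}}\|_2+\|\bm{\eta}\|_2+\epsilon\\
    &\le2\|\bm{c}^*-\bar{\bm{c}}\|_2+2\|\bm{\eta}\|_2+\epsilon.
\end{align*}
By the choice of $\bar{\bm{c}}$, this implies (\ref{eq:error}).
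\end{proof}

\subsection{The theorem in its original form}

What is left is to compare parameters. The only property of $C$ and $\gamma$ that we need is $\gamma\le24C$. As shown in \ref{sec:app}, this holds for every pair of constants for which (\ref{eq:RIP}) is true, so no constant in Theorem~\ref{thm:WD} has to be changed.

\begin{proof}[Proof of Theorem~\ref{thm:WD}]
Set $t=\max\{\tau,\alpha^2g\}$. The first condition in (\ref{eq:hyp}) holds by the definition of $g$.

For the second, let $\sigma=c_0c_1c_3s_0=c_0c_2s_0\le s_0/40$. The first hypothesis in (\ref{eq:WD-hyp}) gives $g\le\sigma$ and $4Jk\le\sigma$. The definition of $\tilde N$ and (\ref{eq:s0}) give $\tau\le\alpha^2\sigma/(3\epsilon_{max}^2)$. Since $\alpha<1/4$, $\epsilon_{max}\ge1$, and $J\ge2\log P$, it follows that
\begin{equation}\label{eq:compare}
    t\le\frac{\sigma}{16},\qquad k\log P\le\frac{\sigma}{8},
    \qquad\text{and so}\qquad
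    96(t+k\log P)\le18\sigma\le\frac{s_0}{2}.
\end{equation}
We now use the second hypothesis in (\ref{eq:WD-hyp}) together with $N\ge\tilde N$, then $\gamma c_3\le24/16<2$, and then (\ref{eq:K}) and (\ref{eq:compare}):
\begin{equation}\label{eq:enough}
    N\ge\frac{3^pt}{\alpha^2}\cdot\frac{s_0}{\gamma c_3}
    \ge\frac{3^pt}{\alpha^2}\cdot\frac{s_0}{2}
    \ge\frac{96K^2}{\alpha^2}\,t\,(t+k\log P).
\end{equation}
This implies the second condition in (\ref{eq:hyp}), so Theorem~\ref{thm:main} applies. Its error bound (\ref{eq:error}) implies (\ref{eq:WD-error}), and $6e^{-t}\le14e^{-\tau}$.
\end{proof}

\begin{remark}
The set-restricted eigenvalue condition, Lemma~2 from \cite{Wentz2023}, follows as well. The set $S-S$ is contained in the model set of $(\bm{z},\bm{z}')\mapsto G(\bm{z})-G(\bm{z}')$, with parameters $2k$, $2\ell$, $\sqrt2L$, and $\sqrt2r$. With $2\delta$ in place of $\delta$, the conditions (\ref{eq:hyp}) for this model follow from $t\ge\alpha^2g$ and (\ref{eq:enough}). Lemma~\ref{lemma:lower} then gives, with probability at least $1-3e^{-t}$,
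\[
    \|\Phi(\bm{c}-\bm{c}')\|_2\ge(1-4\alpha)\|\bm{c}-\bm{c}'\|_2-4\delta
    \qquad\text{for all }\bm{c},\bm{c}'\in S.
\]
\end{remark}

\section{Discussion}\label{sec:discussion}

The two factors in the sample size (\ref{eq:hyp}) come from the two nets. The coarse net fixes the squared clipping height, of order $K^2t$, and the logarithm of the size of the fine net is of order $t+k\log P$. Using the fine net for both purposes would require on the order of $K^2\alpha^{-2}(t+k\log P)^2$ samples. The hypotheses (\ref{eq:WD-hyp}) need not supply that many when $k\log P$ is much larger than $g$, which is why we use two nets.

Theorem~\ref{thm:main} covers more than Theorem~\ref{thm:WD}. Its failure probability tends to zero as $N$ grows, whereas $\tau$ is eventually constant. It also places no upper bound on $k$ or $\ell$. This matters for the decay model of \cite{Wentz2023}, which has $k=2d+1$. Since $s_0$ is polylogarithmic in $P$, the first hypothesis in (\ref{eq:WD-hyp}) fails for that value of $k$ when $p$ is fixed and $d$ is large. In contrast, if $p$ and $\alpha$ are fixed, $\ell=\mathcal{O}(d)$, and $Lr/\delta$ is polynomial in $d$, then Theorem~\ref{thm:main} needs $\mathcal{O}(d^2\log^2d)$ samples, which is $o(P)$ for $p\ge3$. Finally, its proof applies unchanged to any real orthonormal system of $P\ge2$ functions bounded by $K\le P$.

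The argument does not give a sample size that is nearly linear in the complexity when the complexity is far beyond the range of Theorem~\ref{thm:WD}. For that regime, methods based on the RIP, such as \cite{Oymak2015}, remain the appropriate tool. As in \cite{Wentz2023}, the guarantee concerns the matrix with random column signs, and it assumes that an approximate minimizer has been found.

\begin{thebibliography}{99}

\bibitem{Adcock2023}
B.~Adcock, J.~M. Cardenas, and N.~Dexter.
A unified framework for learning with nonlinear model classes from arbitrary linear samples.
arXiv:2311.14886, extended version.

\bibitem{Ailon2009}
N.~Ailon and B.~Chazelle.
The fast Johnson--Lindenstrauss transform and approximate nearest neighbors.
\emph{SIAM J. Comput.}, 39(1):302--322, 2009.

\bibitem{Bora2017}
A.~Bora, A.~Jalal, E.~Price, and A.~G. Dimakis.
Compressed sensing using generative models.
In \emph{Proc. 34th International Conference on Machine Learning}, 2017.

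\bibitem{Dhar2018}
M.~Dhar, A.~Grover, and S.~Ermon.
Modeling sparse deviations for compressed sensing using generative models.
In \emph{Proc. 35th International Conference on Machine Learning}, 2018.

\bibitem{Doostan2011}
A.~Doostan and H.~Owhadi.
A non-adapted sparse approximation of PDEs with stochastic inputs.
\emph{J. Comput. Phys.}, 230(8):3015--3034, 2011.

\bibitem{Foucart2013}
S.~Foucart and H.~Rauhut.
\emph{A Mathematical Introduction to Compressive Sensing}.
Birkh\"auser, 2013.

\bibitem{Koltchinskii2015}
V.~Koltchinskii and S.~Mendelson.
Bounding the smallest singular value of a random matrix without concentration.
\emph{Int. Math. Res. Not.}, 2015(23):12991--13008, 2015.

\bibitem{Krahmer2011}
F.~Krahmer and R.~Ward.
New and improved Johnson--Lindenstrauss embeddings via the restricted isometry property.
\emph{SIAM J. Math. Anal.}, 43(3):1269--1281, 2011.

\bibitem{Mendelson2017}
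S.~Mendelson.
Extending the scope of the small-ball method.
arXiv:1709.00843, 2017.

\bibitem{Oymak2015}
S.~Oymak, B.~Recht, and M.~Soltanolkotabi.
Isometric sketching of any set via the restricted isometry property.
arXiv:1506.03521, 2015.

\bibitem{Rauhut2010}
H.~Rauhut.
Compressive sensing and structured random matrices.
In \emph{Theoretical Foundations and Numerical Methods for Sparse Recovery}, pages 1--92. De Gruyter, 2010.

\bibitem{Sarlos2006}
T.~Sarl\'os.
Improved approximation algorithms for large matrices via random projections.
In \emph{Proc. 47th IEEE Symposium on Foundations of Computer Science}, pages 143--152, 2006.

\bibitem{Sun2026}
M.~Sun and Z.~Xu.
Hadamard transforms for dimension reduction.
arXiv:2610.25762, 2026.

\bibitem{Wentz2023}
J.~Wentz and A.~Doostan.
GenMod: A generative modeling approach for spectral representation of PDEs with random inputs.
\emph{J. Comput. Phys.}, 472:111691, 2023.
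Statements and their numbers are taken from arXiv:2201.12973.

\bibitem{Xiu2002}
D.~Xiu and G.~E. Karniadakis.
The Wiener--Askey polynomial chaos for stochastic differential equations.
\emph{SIAM J. Sci. Comput.}, 24(2):619--644, 2002.

\end{thebibliography}

\appendix

\section{The constants in the original statement}\label{sec:app}

\begin{claim}
Any absolute constants $C,\gamma>0$ for which (\ref{eq:RIP}) holds satisfy $\gamma\le24C$.
\end{claim}

\begin{proof}
Take $p=1$, $s=2$, and $\beta=1/2$, and write $\Lambda=\log^2(2)\log^2(P)$. Then (\ref{eq:RIP}) applies with $N=\lceil24C\Lambda\rceil$. With probability $e^{-N}$, every sample satisfies $|y_1^{(i)}|\le1/e$. In that case the column of $\Psi/\sqrt N$ belonging to the polynomial $\sqrt3\,y_1$ has squared norm at most $3/e^2<1/2$, so the event in (\ref{eq:RIP}) fails. Hence $e^{-N}\le e^{-\gamma\Lambda}$, which gives $\gamma\Lambda\le24C\Lambda+1$. Dividing by $\Lambda$ and letting $d\to\infty$ proves the claim.
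\end{proof}

\end{document}
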